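# Exact Policy Gradients and a Sharp Tractability Threshold for Robust Reinforcement Learning with Dynamic Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) agent who distrusts her training environment may assess each period by the worst distortion risk among all laws that lie in a Wasserstein ball around her cost-to-go and share its first two moments. Coache and Jaimungal studied this criterion for concave distortions. We treat every distortion for which it is finite, including value-at-risk and risk-seeking distortions. We compute the worst case without the nondegeneracy and continuity assumptions of the best known static results. We then derive the exact policy gradient, which involves products of signed weights and corrects the earlier formula. Finally, for risk-averse distortions, we find a sharp threshold on the smallest transition probability, equal to $\alpha$ for $\mathrm{CVaR}_\alpha$. At or above it, a greedy actor-critic scheme reaches the optimal policy. Below it, the problem is NP-hard even up to an error proportional to the horizon.

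## 1 Introduction

In reinforcement learning (RL), an agent improves her decisions using experience gathered in a training environment. She may care about rare large costs, and she may doubt that this environment is accurate. Nested risk measures (Ruszczyński, 2010) address the first concern. A worst case over an uncertainty set addresses the second.

Coache and Jaimungal (2024) combine the two. In their principal model, an adversary moves the law of each cost-to-go within a Wasserstein ball while keeping its mean and variance. For concave distortions, their main theorems give the worst-case quantile function and a deterministic policy gradient. They leave convergence to an optimal policy open.

The one-period worst case goes back to Bernard et al. (2024). The most general results we know are Theorems 1 and 2 of Liu, Vanduffel, Xia and Yao (2026), which use concave majorants to cover discontinuous and signed distortions. They require a nondegeneracy condition that excludes every convex, that is risk-seeking, distortion. For distortions that are not upper semicontinuous, they also require a continuity condition, which the authors say their proof cannot remove. Without moment constraints, general distortions are treated by Liu, Vanduffel and Bernard (2026) and Liu, Wang and Wang (2026).

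Three lines of work are closest to our gradient result. Silver et al. (2014) give the risk-neutral deterministic policy gradient. Tamar et al. (2015) differentiate nested coherent risk measures using the envelope theorem of Milgrom and Segal (2002), and Pesenti et al. (2025) obtain products of distortion weights for non-robust dynamic distortion risk. Hafsi et al. (2026) derive directional policy derivatives for worst-case expectations over Wasserstein balls of transition kernels. All these one-step criteria are monotone, whereas ours turns out not to be. Hardness results are known for other, non-nested criteria (Mannor and Tsitsiklis, 2011; Li, 2025).

We make four contributions:

- (i) We solve the one-period problem for every distortion with a finite worst case, removing both conditions above (Theorem 3.1).
- (ii) We find the directional derivative of the robust risk at every bounded cost (Theorem 3.3).
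- (iii) We derive the exact policy gradient for all these distortions (Theorem 3.5). In the concave case it corrects the formula of Coache and Jaimungal.
- (iv) For risk-averse distortions, we locate the exact threshold between convergence to the optimal policy and NP-hardness, with a hardness gap of optimal order (Theorem 4.1).

Section 2 defines the risk measures. Section 3 states the RL problem and gives the worst case and the gradient. Section 4 concerns algorithms, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Risk Assessment

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\|\cdot\|_2,\|\cdot\|_\infty$ for norms of random variables. The distribution and quantile functions of $X$ are $F_X$ and $\breve F_X$.

Let $\mathcal C\subset L^2(0,1)$ be the closed convex cone of nondecreasing functions with mean zero. Any two of its elements have a nonnegative inner product. Put $e_u=\mathbf 1_{(u,1)}-(1-u)\in\mathcal C$ for $u\in(0,1)$. A *step function* is a finite nonnegative combination of the $e_u$.

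**Definition 2.1.** A *distortion* is a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure is
$$\rho(Y)=\int_0^\infty g(\mathbb P(Y>x))\,dx-\int_{-\infty}^0\big(1-g(\mathbb P(Y>x))\big)\,dx .$$

This functional is monotone and cash additive. With $G(u)=g(1-u)-(1-u)$, the substitution $u=F_Y(x)$ gives
$$\rho(Y)=\mathbb EY+D(\breve F_Y-\mathbb EY),\qquad D(h)=\int_{(0,1)}G\,dh .$$
Let $\hat G$ be the upper semicontinuous envelope of $G$ on $(0,1)$, with $\hat G(0)=\hat G(1)=0$, and define $\hat D$ accordingly. We assume throughout that
$$\kappa:=\sup\{D(h):h\text{ a step function},\ \|h\|\le1\}<\infty .$$
Otherwise the robust risk of every nonconstant cost is infinite (Appendix B.1).

We say that $g$ has *density* $\gamma\in L^2$ if $g(v)=\int_{1-v}^1\gamma$. Then $D(h)=\langle\gamma-1,h\rangle$. If $\gamma$ is nondecreasing, meaning that $g$ is concave, then $\kappa=\|\gamma-1\|$. For $\mathrm{CVaR}_\alpha$ this gives $\kappa^2=\alpha/(1-\alpha)$.

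**Definition 2.2.** For a tolerance $\epsilon>0$, the *robust risk* of $X$ is
$$\varrho(X)=\sup\big\{\rho(Y):\ \|\breve F_Y-\breve F_X\|\le\epsilon,\ \mathbb EY=\mathbb EX,\ \operatorname{Var}Y=\operatorname{Var}X\big\},$$
where the supremum runs over all laws of $Y$.

## 3 Problem Setup

Consider a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S,\mathcal A$, kernel $\mathbb P(\cdot\mid s,a)$, bounded cost $c(s,a,s')$ and periods $t=0,\dots,T$. Time is part of the state. The distortion and tolerance may depend on the state, provided $\sup_s\kappa_s<\infty$ and $\inf_s\epsilon_s>0$. All data are Borel.

For a deterministic policy $\pi:\mathcal S\to\mathcal A$, set $V_{T+1}=0$ and
$$Q_t(s,a;\pi)=\varrho_s\big(c(s,a,s')+V_{t+1}(s';\pi)\big),\qquad V_t(s;\pi)=Q_t(s,\pi(s);\pi),$$
where $s'\sim\mathbb P(\cdot\mid s,a)$. When $a=\pi(s)$, the argument of $\varrho_s$ is the *cost-to-go* $Z_t$. The problem of Coache and Jaimungal is
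$$\min_\pi\ V_0(s_0;\pi).\tag{P}$$

### 3.1 Worst case for arbitrary distortions

We allow the prescribed moments to differ from those of the reference law. Let $X\in L^2$ have mean $\mu$, and put $q=\breve F_X-\mu$. Let $m\in\mathbb R$ and $\sigma>0$ satisfy $\epsilon^2>(m-\mu)^2+(\sigma-\|q\|)^2$. Equivalently,
$$K:=\tfrac12\big((m-\mu)^2+\sigma^2+\|q\|^2-\epsilon^2\big)<\sigma\|q\|.$$
A quantile function $m+h$ with $h\in\mathcal C$ and $\|h\|=\sigma$ lies in the Wasserstein ball exactly when $\langle h,q\rangle\ge K$. Let $\mathcal H$ be the solution set of the convex relaxation
$$\max\{\hat D(h):h\in\mathcal C,\ \|h\|\le\sigma,\ \langle h,q\rangle\ge K\}.\tag{3.1}$$
For $\lambda\ge0$, let $S_\lambda$ be the least concave majorant on $[0,1]$ of $u\mapsto G(u)+\lambda\int_u^1q$. Define
$$h_\lambda=-S_\lambda',\qquad N(\lambda)=\|h_\lambda\|,\qquad b_\lambda=N(\lambda)/\sigma .$$

**Theorem 3.1.** *The function $N$ is finite, convex and nondecreasing, with $N(0)=\kappa$. Moreover,*
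$$\sup\big\{\rho(Y):\|\breve F_Y-\breve F_X\|\le\epsilon,\ \mathbb EY=m,\ \operatorname{Var}Y=\sigma^2\big\}=m+\min_{\lambda\ge0}\{\sigma N(\lambda)-\lambda K\},\tag{3.2}$$
*and restricting to finitely supported laws does not change the supremum. The set $\mathcal H$ is nonempty, and for any minimizer $\lambda$ the following hold.*

1. *If $N(\lambda)>0$, then $\mathcal H=\{h_\lambda/b_\lambda\}$.*
2. *If $N(\lambda)=0$, then $\mathcal H$ consists of the feasible $h$ for which $\lambda(\langle h,q\rangle-K)=0$ and $dh$ is concentrated on $\{u:\hat G(u)+\lambda\int_u^1q=0\}$.*

*The worst-case quantile functions are exactly the $m+h$ with $h\in\mathcal H$, $\|h\|=\sigma$ and $D(h)=\hat D(h)$.*

**Remark 3.2.** The maximizer in case 1 is that of Liu, Vanduffel, Xia and Yao (2026). Their Assumption A forces $0<\kappa<\infty$ and so rules out case 2. Their Theorem 2(i) further assumes that $\lambda\mapsto\hat D(h_\lambda/b_\lambda)$ is continuous. Appendix B.1 removes this continuity assumption for their signed distortions as well.

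Case 2 does occur. Take $g(v)=v^2$, $X=\pm1$ with equal probabilities, $m=0$, $\sigma=1$ and $\epsilon^2<2$. Then
$$G(u)+\tfrac12\int_u^1q=-u(1-u)+\tfrac12\min(u,1-u)\le0,$$
with equality in $(0,1)$ only at $u=1/2$. The multiplier $\lambda=1/2$ and the feasible point $Kq$ both give the value $-K/2$. Hence $\mathcal H=\{Kq\}$. Since $K<1$, no worst-case law exists.

From now on $m=\mu$ and $\sigma=\|q\|$, so that $K=\sigma^2-\epsilon^2/2$. Taking $\lambda=0$ in (3.2) gives $\rho(X)\le\varrho(X)\le\mu+\kappa\sigma$, so all value functions are bounded. Since $N$ is nondecreasing,
$$\varrho(X)=\mu+\kappa\sigma\qquad\text{whenever }2\sigma^2\le\epsilon^2.\tag{3.3}$$

### 3.2 Sensitivity of the robust risk

Fix any probability space and a bounded nonconstant $X$ on it. For $h\in\mathcal C$, the map $\ell_h(X)=\langle h,\breve F_X\rangle$ is convex on $L^2$. By Lemma A.2, one subgradient at $X$ is $\bar h(X)$, where
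$$\bar h(x)=\int_0^1h\big((1-z)F_X(x-)+zF_X(x)\big)\,dz .$$
Let $\Lambda(X)$ be the set of minimizers in (3.2), and let $\mathcal Z(X)=\bigcup_{h\in\mathcal H}\partial\ell_h(X)$. A *weight* at $X$ is a random variable
$$w_{\lambda,\zeta}=1+\lambda\zeta+(b_\lambda-2\lambda)(X-\mu),\qquad\lambda\in\Lambda(X),\ \zeta\in\mathcal Z(X).\tag{3.4}$$
It is *canonical* if $\zeta=\bar h(X)$ for some $h\in\mathcal H$. At a constant $X$ we take the weight to be $1$. We call $X$ *regular* if it is nonconstant and has exactly one weight.

**Theorem 3.3.** *Let $X,X',X_n,X_r$ below be bounded in absolute value by $B$. Put $C=1+\kappa+8(\kappa+2)B^2/\epsilon^2$.*

1. *Every weight satisfies $\mathbb Ew=1$ and $\|w\|_2\le C$. Also $|\varrho(X')-\varrho(X)|\le C\|X'-X\|_2$.*
2. *If $r_n\downarrow0$ and $(X_n-X)/r_n\to Y$ in $L^2$, then $(\varrho(X_n)-\varrho(X))/r_n$ converges to*
$$\varrho'(X;Y)=\begin{cases}\displaystyle\min_{\lambda\in\Lambda(X)}\max_{\zeta\in\mathcal Z(X)}\mathbb E[w_{\lambda,\zeta}Y],&X\text{ nonconstant},\\[1ex] \mathbb EY+\kappa\sqrt{\operatorname{Var}Y},&X\text{ constant}.\end{cases}$$
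3. *Let $r\mapsto X_r$ be a Lipschitz curve in $L^2$, and let $w_r$ be any choice of weights at $X_r$. Then $\frac d{dr}\varrho(X_r)=\mathbb E[w_r\dot X_r]$ for almost every $r$.*

**Corollary 3.4.** *Let $g$ have a nondecreasing density $\gamma\not\equiv1$, and let $X$ have a continuous law. Then $X$ is regular and $\lambda$ is unique. With $b=b_\lambda$,*
$$w=\frac\lambda b\,\gamma(F_X(X))+\frac{b-\lambda}{b}\big(1+(b-\lambda)(X-\mu)\big).\tag{3.5}$$

*Proof.* The function being majorized is already concave, so $h_\lambda=\gamma-1+\lambda q\ne0$. The objective in (3.2) is strictly convex unless $\gamma-1$ is a positive multiple of $q$. In that case it has slope $\epsilon^2/2>0$. So $\lambda$ is unique. Theorem 3.1 and Lemma A.2 give $\zeta=h_\lambda(F_X(X))/b$, which we substitute into (3.4). ∎

Here $\lambda$ and $b$ are the constants $\lambda^*$ and $b_{\lambda^*}$ that Coache and Jaimungal compute in closed form.

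### 3.3 Deterministic Gradient

Let $\pi^\theta$ be a family of policies, jointly Borel in the state and in $\theta$, where $\theta$ ranges over an open convex subset of $\mathbb R^d$. Part 1 below uses a smooth critic, as deterministic policy gradients usually do. Part 2 requires no smooth critic, no density for the costs, and neither existence nor uniqueness of a worst-case law.

**Theorem 3.5.**

1. *Let $\mathcal A$ be an open convex subset of a Euclidean space. Suppose $\theta\mapsto\pi^\theta(s)$ is differentiable, and Lipschitz uniformly in $s$. Suppose each $\nabla_aQ_t$ exists, is bounded, and is continuous in $(a,\theta)$. Then at every $\theta$ and in every direction $v$, the one-sided derivatives $V_t'$ exist and satisfy*
$$V_t'(s)=v^\top\nabla_\theta\pi^\theta(s)\,\nabla_aQ_t(s,\pi^\theta(s);\theta)+\varrho_s'(Z_t;V_{t+1}').\tag{3.6}$$
*Suppose also that $Z_t,\dots,Z_{T-1}$ are almost surely regular at the states visited from $s_t=s$, with weights $w_t,\dots,w_{T-1}$. Then $V_t(s;\cdot)$ is differentiable at $\theta$, and*
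$$\nabla_\theta V_t(s;\theta)=\mathbb E_{t,s}\Big[\sum_{j=t}^T\Big(\prod_{i=t}^{j-1}w_i\Big)\nabla_\theta\pi^\theta(s_j)\,\nabla_aQ_j(s_j,\pi^\theta(s_j);\theta)\Big].\tag{3.7}$$

2. *Let $s_{t+1}=\Phi(s_t,a_t,\xi_t)$, with independent noises $\xi_t$ in standard Borel spaces, and let the distortion and tolerance depend only on time. Suppose each realized cost $c_t^\theta$ is Lipschitz in $\theta$ with a square-integrable constant $L_t(\xi_0,\dots,\xi_t)$. View $Z_t$ as a function of $\xi_t$, with the past noises fixed. Then $V_0(s_0;\cdot)$ is Lipschitz, and jointly measurable choices of weights $w_t$ at $Z_t$ exist. For every such choice and almost every $\theta$,*
$$\nabla_\theta V_0(s_0;\theta)=\mathbb E\Big[\sum_{t=0}^Tw_0w_1\cdots w_t\,\nabla_\theta c_t^\theta\Big].\tag{3.8}$$

Regularity is automatic for concave distortions and continuous costs-to-go, by Corollary 3.4. This is the setting of Coache and Jaimungal.

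**Remark 3.6.** The gradient theorem in Section 3.3 of Coache and Jaimungal (2024) states that
$$\nabla_\theta V_t=\nabla_\theta\pi^\theta\Big(\nabla_aQ_t-\frac{b-\lambda}b\,\mathbb E\Big[\big(1+(b-\lambda)(Z_t-\mu)\big)\frac{\nabla_aF}{\nabla_xF}\Big]\Big),$$
where $F$ is the conditional distribution function of $Z_t$. This differs from (3.7) in two ways.

First, the expectation counts again an effect that $\nabla_aQ_t$ already contains. Take $T=0$, $\pi^\theta=\theta\in(-1,1)$ and cost $a+\xi$, with $\xi$ uniform on $(0,1)$. Cash additivity gives $\nabla_\theta V_0=\nabla_aQ_0=1$. The formula above gives $1+(b-\lambda)/b$, which is $2$ for large $\epsilon$.

Second, the terms with $j>t$ are absent, and their weights can be negative. Take $\mathrm{CVaR}_{1/2}$, so that $\kappa=1$, and $T=1$. With probability $1/10$ the agent reaches a state where her cost is her action $\theta\in(-\epsilon,0)$. All other costs vanish. By (3.3),
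$$V_0=\tfrac1{10}\theta+\tfrac3{10}|\theta|=-\tfrac15\theta .$$
At that state $\nabla_aQ_1=1$ and $w_0=-2$, so (3.7) returns the correct value $-1/5$. An unweighted update moves in the wrong direction.

In this example a nonpositive cost has positive robust risk. The monotonicity lemma in their Appendix B therefore fails for the moment-constrained set. Their formula for the worst-case quantile function is unaffected.

## 4 Algorithm

Theorem 3.5 calls for one change to the actor. From the conditional law supplied by the critic, it solves the scalar problem (3.2), forms the canonical weight, and multiplies the weights along the trajectory. With an exact critic, one trajectory gives an unbiased sample of (3.7) or (3.8).

The sign of the weights also decides whether an optimal policy can be found. Fix a distortion with $\kappa>0$ and a tolerance $\epsilon$, both independent of the state. For $p\in(0,1/2)$, let $\mathcal M_p$ be the class of finite MDPs with rational data whose positive transition probabilities are all at least $p$. Put
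$$p^*=\frac{\kappa^2}{1+\kappa^2}.$$
For $\mathrm{CVaR}_\alpha$ we have $p^*=\alpha$. Call $g$ *risk-averse* if $g(v)\ge v$ for all $v$. Every concave distortion is risk-averse.

The *greedy actor-critic scheme* starts from any policy $\pi^0$. In round $n$, the critic estimates all $Q_t(\cdot,\cdot;\pi^n)$ with uniform error at most $\eta\ge0$. The actor then lets $\pi^{n+1}(s)$ minimize the estimate at each state $s$.

**Theorem 4.1.**

1. *Let $g$ be risk-averse and $p\ge p^*$. On $\mathcal M_p$, all canonical weights are nonnegative and backward induction solves (P). For $n\ge T+1$, the policy $\pi^n$ is within $\eta(T+1)(T+2)$ of the optimum.*
2. *Let $p<p^*$. There is $c_0=c_0(\kappa,p)>0$ such that finding a policy within $c_0\,\epsilon\,(T+1)$ of the optimum of (P) is NP-hard on $\mathcal M_p$. There are also instances with arbitrarily large $T$ on which backward induction loses more than this amount.*
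3. *Let $g$ have density $\gamma\in L^2$. On every finite MDP, an optimal policy of the non-robust problem is within $\|\gamma-1\|\,\epsilon\,(T+1)$ of the optimum of (P).*

The threshold does not depend on $\epsilon$. For distortions with a density, parts 2 and 3 match up to a constant. Thus, below the threshold, no efficient algorithm improves the order of the worst-case guarantee obtained by ignoring robustness, unless P = NP.

## 5 Conclusion

We have obtained the worst case and the exact policy gradient for every distortion with finite robust risk. The weights in the gradient may be negative. For risk-averse agents, the point at which this becomes possible is also the point at which dynamic programming fails and the problem becomes NP-hard.

The results have limitations. Formula (3.7) assumes a smooth critic, and (3.8) assumes risk preferences that depend only on time. We do not determine the threshold for distortions that fall below the diagonal, such as value-at-risk, although the hardness statement applies to them. That statement concerns deterministic Markov policies, as does (P). Our convergence guarantee takes the critic's accuracy as given and does not cover the training of neural networks.

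## A Additional Lemmas

**Lemma A.1.** *Let $G$ be any bounded Borel function with $\kappa<\infty$.*

1. *The maps $D\le\hat D$ are well defined from $\mathcal C$ to $[-\infty,\infty)$, additive and positively homogeneous.*
2. *The map $\hat D$ is weakly upper semicontinuous.*
3. *For each $h\in\mathcal C$ there are step functions $h_n\to h$ with $\liminf D(h_n)\ge\hat D(h)$. In particular, $\hat D(h)\le\kappa\|h\|$.*

*Proof.* We first find $f\in\mathcal C$ with $G(u)\le\langle f,e_u\rangle$ for all $u$. If $G\le0$, take $f=0$. Otherwise, the convex set of step functions with $D\ge1$ is nonempty and at distance at least $1/\kappa$ from $0$. Let $f_0$ be the element of least norm in its closure, and put $f=f_0/\|f_0\|^2$. Then $\langle f,\cdot\rangle\ge1$ on that set. When $G(u)>0$, apply this to $e_u/G(u)$. When $G(u)\le0$, use $\langle f,e_u\rangle\ge0$. By continuity, also $\hat G(u)\le\langle f,e_u\rangle$.

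For $h\in\mathcal C$, the centered truncations $h^\delta=\int_{[\delta,1-\delta]}e_u\,dh(u)$ converge to $h$ as $\delta\downarrow0$. Hence $\int\langle f,e_u\rangle\,dh(u)=\langle f,h\rangle<\infty$, which proves part 1.

If $h_n\to h$ in $\mathcal C$, monotonicity gives convergence at the continuity points of $h$. So $dh_n\to dh$ vaguely on $(0,1)$. The integrand in
$$\langle f,h\rangle-\hat D(h)=\int\big(\langle f,e_u\rangle-\hat G(u)\big)\,dh(u)$$
is nonnegative and lower semicontinuous. Therefore $\hat D$ is upper semicontinuous in norm. Its superlevel sets are convex, so they are weakly closed.

For part 3, we have $\hat D(h^\delta)\to\hat D(h)$. We may thus assume that $dh$ has compact support and finite mass $M$. Cover the support by finitely many disjoint intervals $I_j\subset(0,1)$ of length at most $1/n$. Choose $u_j$ within $1/n$ of $I_j$ with $G(u_j)\ge\sup_{I_j}\hat G-1/n$, and put $h_n=\sum_jdh(I_j)\,e_{u_j}$. Since $\|e_u-e_{u'}\|^2\le|u-u'|$, we get $\|h_n-h\|\le M\sqrt{2/n}$. Also $D(h_n)\ge\hat D(h)-M/n$. ∎

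Relocating jumps to reach the upper semicontinuous envelope is also the method of Liu, Vanduffel and Bernard (2026).

**Lemma A.2.** *For $h\in\mathcal C$, the map $\ell_h$ is convex and $\bar h(X)\in\partial\ell_h(X)$. Every subgradient $\zeta$ has $\mathbb E\zeta=0$ and $\|\zeta\|_2\le\|h\|$. If $X$ has a continuous law, its only subgradient is $h(F_X(X))$.*

*Proof.* Adjoin an independent uniform variable $W$, and put $U=(1-W)F_X(X-)+WF_X(X)$. Then $U$ is uniform and $X=\breve F_X(U)$. The Hardy–Littlewood inequality gives
$$\mathbb E[\bar h(X)X']=\mathbb E[h(U)X']\le\ell_h(X'),$$
with equality at $X'=X$. This proves the first claim. The second holds because $\ell_h$ is $\|h\|$-Lipschitz and unchanged by adding constants.

For bounded Lipschitz $\phi$ and small $|r|$, the map $x\mapsto x+r\phi(x)$ is increasing. Thus $\ell_h(X+r\phi(X))=\ell_h(X)+r\,\mathbb E[\bar h(X)\phi(X)]$. It follows that every subgradient has $\mathbb E[\zeta\mid X]=\bar h(X)$. For a continuous law, $\|\bar h(X)\|_2=\|h\|\ge\|\zeta\|_2$, which forces $\zeta=\bar h(X)=h(F_X(X))$. ∎

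For the next lemma, let $p<\min(p^*,1/2)$ and $I=[p,\min(p^*,1/2))$. For $r\in I$, put
$$M_r(x,y)=rx+(1-r)y+\kappa\sqrt{r(1-r)}\,|x-y|.$$
An *expression* is a function of $(x,y)$ built from $0$, $x$ and $y$ in finitely many steps. Each step adds a rational constant to an expression, or applies $M_r$ with rational $r\in I$ to two expressions.

**Lemma A.3.** *Expressions are dense in $C([-1,2]^2)$.*

*Proof.* Their closure $\mathcal E$ is stable under adding real constants and under $M_r$ for all real $r\in I$. Put $\beta_r=\kappa\sqrt{r(1-r)}-r$. This is positive because $r<p^*$. It is continuous and nonconstant in $r$, so its range contains an interval $[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$.

For $y\ge x$ we have $M_r(x,y)=(1+\beta_r)y-\beta_rx$. We may add a large constant to the second argument and subtract its effect afterwards. Hence $\mathcal E$ is stable under
$$(f_1,f_2)\mapsto(1+\beta)f_2-\beta f_1,\qquad\beta\in[\beta_-,\beta_+].\tag{A.1}$$
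Take $f_1=0$ and iterate. This allows multiplication by any number in $[(1+\beta_-)^n,(1+\beta_+)^n]$, and these intervals cover all sufficiently large numbers. Every real number has the form $(1+\beta)a'-\beta a$ with $a,a'$ large. So $\mathcal E$ is stable under all scalar multiples, and then under sums by (A.1). From $M_r(f,0)$ we obtain $|f|$.

Thus $\mathcal E$ is a closed vector lattice containing the affine functions. The lattice form of the Stone–Weierstrass theorem completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

**The function $N$.** Consider
$$h\mapsto\hat D(h)+\lambda\langle h,q\rangle-\tfrac12\|h\|^2,\qquad h\in\mathcal C.\tag{B.1}$$
By Lemma A.1, this is weakly upper semicontinuous, tends to $-\infty$ as $\|h\|\to\infty$, and is strictly concave where finite. Let $h$ be its unique maximizer. Put $S(u)=\int_u^1h$ and $G_\lambda(u)=\hat G(u)+\lambda\int_u^1q$.

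Perturbing $h$ in the direction $e_u$ gives $S\ge G_\lambda$. Rescaling $h$ gives $\int(S-G_\lambda)\,dh=0$. So the concave function $S$ is affine on each component of the open set $\{u\in(0,1):S(u)>G_\lambda(u)\}$, and it equals $G_\lambda$ elsewhere. It is therefore the least concave majorant of $G_\lambda$. Concave functions are continuous on $(0,1)$, so replacing $\hat G$ by $G$ does not change this majorant. Hence $h=h_\lambda$.

Maximizing (B.1) along rays shows that
$$N(\lambda)=\max\{\hat D(h)+\lambda\langle h,q\rangle:h\in\mathcal C,\ \|h\|\le1\}.\tag{B.2}$$
Thus $N$ is convex and nondecreasing, $N(0)=\kappa$, and $N(\lambda)\le\kappa+\lambda\|q\|$.

**The relaxation.** Step functions are dense in $\mathcal C$ and $K<\sigma\|q\|$. So some step function $h^\circ$ satisfies both constraints of (3.1) strictly. By weak compactness, (3.1) attains a finite maximum $v^*$.

We use Lagrange duality (Luenberger, 1969, Chapter 8): a concave maximization with finitely many convex inequality constraints, a strictly feasible point and a finite value has no duality gap, and its dual is attained. We apply it on the convex set $\{\hat D>-\infty\}$ to
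$$L(h,\lambda,b)=\hat D(h)+\lambda(\langle h,q\rangle-K)+\tfrac b2(\sigma^2-\|h\|^2),\qquad\lambda,b\ge0 .$$
By (B.2),
$$\sup_hL=\frac{N(\lambda)^2}{2b}+\frac{b\sigma^2}2-\lambda K .$$
At $b=0$, the first term means $0$ if $N(\lambda)=0$ and $+\infty$ otherwise. The unique minimizing $b$ is $b_\lambda$, so $v^*=\min_\lambda\{\sigma N(\lambda)-\lambda K\}$.

Given a minimizer $\lambda$, a feasible $h$ is optimal exactly when it maximizes $L(\cdot,\lambda,b_\lambda)$ and satisfies complementary slackness. If $b_\lambda>0$, the only maximizer is $h_\lambda/b_\lambda$. If $b_\lambda=0$, then $G_\lambda\le0$ and $L=\int G_\lambda\,dh-\lambda K$. This gives both descriptions of $\mathcal H$.

**Exactness of the relaxation.** The left side of (3.2) is at most $m+v^*$, since $D\le\hat D$. For the converse, take $h^*\in\mathcal H$ and its approximations $h_n$ from Lemma A.1. For fixed $z\in(0,1)$, the step function $(1-z)h_n+zh^\circ$ is strictly feasible for large $n$. Letting $z\downarrow0$ slowly gives strictly feasible step functions $\tilde h_n\to h^*$ with $D(\tilde h_n)\to v^*$.

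The missing variance can be placed far in the upper tail. Let $h$ be a feasible step function and $u\in(0,1)$. Since $\langle h,e_u\rangle\ge0$, some $\tau\in[0,\sigma]$ gives $h+\tau e_u/\|e_u\|$ norm $\sigma$. This addition does not decrease the inner product with $q$. It changes $D$ by
$$\frac{\tau G(u)}{\sqrt{u(1-u)}}\ge-\sigma\sqrt{\frac{1-u}u},$$
and the right side tends to $0$ as $u\uparrow1$. This proves (3.2) using finitely supported laws.

An admissible $h$ attains the supremum exactly when both inequalities in $D(h)\le\hat D(h)\le v^*$ are equalities. This is the last claim of the theorem. ∎

**Signed distortions.** Let $g$ have bounded variation with $g(0)=0$. Put $G(u)=g(1-u)-g(1)(1-u)$, and suppose $0<\kappa<\infty$. Only the placement of the missing variance used $g\ge0$. Now $N\ge\kappa>0$, so $\|h^*\|=\sigma$, and we use $\sigma\tilde h_n/\|\tilde h_n\|$ instead. These functions are admissible because scaling up does not decrease $\langle\tilde h_n,q\rangle\ge0$. The theorem therefore holds with the leading term $m$ of (3.2) replaced by $g(1)m$.

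**Necessity of $\kappa<\infty$.** For a distortion with $\kappa=\infty$, add to $h^\circ$ step functions of norm at most $\sigma-\|h^\circ\|$ with arbitrarily large $D$. Then supply the missing variance as above. The supremum is infinite.

**Measurability.** For nonconstant $X$, we have shown that $\varrho(X)-\mu$ is the supremum of $D$ over strictly feasible step functions. Since $g$ is monotone, their jump locations and sizes may be taken rational. The supremum is then countable, so the functions $Q_t$ are Borel.

### B.2 Proof of Theorem 3.3

We use the classical two-sided comparison of saddle points (see Bonnans and Shapiro, 2000). Write $X^c=X-\mathbb EX$ and
$$\mathcal L(h,\lambda,b;X)=\mathbb EX+\hat D(h)+\lambda\big(\ell_h(X)-\operatorname{Var}X+\tfrac{\epsilon^2}2\big)+\tfrac b2\big(\operatorname{Var}X-\|h\|^2\big).$$
For nonconstant $X$, call $(\lambda,b,h,\zeta)$ *optimal at $X$* if $\lambda\in\Lambda(X)$, $b=b_\lambda$, $h\in\mathcal H$ and $\zeta\in\partial\ell_h(X)$.

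**Bounds.** Testing (B.2) with $q/\sigma$ gives
$$\sigma N(\lambda)\ge D(q)+\lambda\sigma^2.\tag{B.3}$$
Also $D(q)=\rho(X)-\mu\ge-2B$. For $\lambda\in\Lambda(X)$ it follows that
$$\kappa B\ge\varrho(X)-\mu=\sigma N(\lambda)-\lambda K\ge-2B+\lambda\epsilon^2/2 .$$
Hence $\lambda\le2(\kappa+2)B/\epsilon^2$. Lemma A.2 gives $\mathbb Ew=1$ and
$$\|w\|_2\le1+3\lambda\sigma+N(\lambda)\le1+\kappa+4\lambda\sigma\le C.$$

**Compactness.** Let $X_n\to X$ in $L^2$ with $X$ nonconstant, and take optimal quadruples at $X_n$. They are bounded for large $n$. A subsequence therefore converges to some $(\lambda,b,h,\zeta)$, weakly in the last two entries. We claim that the limit is optimal at $X$.

The quantile functions converge in norm, so $h$ is feasible at $X$. The subgradient inequality also passes to the limit. For every $h'\in\mathcal C$,
$$\mathcal L(h',\lambda_n,b_n;X_n)\le\varrho(X_n)=\mathbb EX_n+\hat D(h_n).$$
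Weak upper semicontinuity now gives
$$\sup_{h'}\mathcal L(h',\lambda,b;X)\le\mathbb EX+\hat D(h)\le\varrho(X).$$
By weak duality both inequalities are equalities, which proves the claim. Taking $X_n=X$ shows that the minimum and maximum in part 2 are attained.

**Comparison.** Take optimal quadruples at $X$ and at $X'$, marking the latter with primes. Feasibility of $h'$ gives $\varrho(X')\le\mathcal L(h',\lambda,b;X')$. Dual optimality gives $\varrho(X)\ge\mathcal L(h',\lambda,b;X)$. Subtract, and use $\ell_{h'}(X')-\ell_{h'}(X)\le\mathbb E[\zeta'(X'-X)]$:
$$\varrho(X')-\varrho(X)\le\mathbb E\Big[\big(1+\lambda\zeta'+(\tfrac b2-\lambda)(X^c+X'^c)\big)(X'-X)\Big].\tag{B.4}$$
Exchanging the roles of $X$ and $X'$ gives
$$\varrho(X')-\varrho(X)\ge\mathbb E\Big[\big(1+\lambda'\zeta+(\tfrac{b'}2-\lambda')(X^c+X'^c)\big)(X'-X)\Big].\tag{B.5}$$

**Part 2.** For constant $X$, use (3.3). Otherwise take $X'=X_n$ and divide by $r_n$. For each fixed $\lambda\in\Lambda(X)$, compactness and (B.4) bound the upper limit by $\max_\zeta\mathbb E[w_{\lambda,\zeta}Y]$.

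Now choose $\zeta$ to maximize $\mathbb E[\zeta Y]$ over $\mathcal Z(X)$. Since $\lambda\ge0$, this one choice attains the inner maximum for every $\lambda$. Compactness and (B.5) then bound the lower limit from below by the stated min–max.

**Part 1.** On the segment from $X$ to $X'$, part 2 shows that both one-sided derivatives of $\varrho$ exist everywhere. They are bounded in absolute value by $C\|X'-X\|_2$. This gives the Lipschitz bound.

**Part 3.** The curve and the function $r\mapsto\varrho(X_r)$ are Lipschitz, so both are differentiable at almost every $r$. We consider only such $r$.

All but countably many $r$ with $X_r$ constant are limits of other points with this property. Along those points $\varrho(X_r)=\mathbb EX_r$, so the derivative is $\mathbb E\dot X_r$, as claimed.

For the remaining points we adapt a countability argument of Milgrom and Segal (2002, Theorem 4). Let $(\lambda_r,b_r)$ be the multipliers used in $w_r$. For each rational open ball $O\subset\mathbb R^2$, the set $\{r:(\lambda_r,b_r)\in O\}$ has only countably many points that are isolated on at least one side. Outside the union of these countable sets, there are sequences $r'\downarrow r$ and $r'\uparrow r$ along which $(\lambda_{r'},b_{r'})\to(\lambda_r,b_r)$.

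Apply (B.5) with $X=X_r$ and $X'=X_{r'}$, and divide by $r'-r$. The first sequence gives $\frac d{dr}\varrho(X_r)\ge\mathbb E[w_r\dot X_r]$. The second gives the reverse inequality. ∎

### B.3 Proof of Theorem 3.5

All costs-to-go are uniformly bounded, so one constant $C$ in Theorem 3.3 serves at every state.

**Part 1.** Suppose that $V_{t+1}(s';\cdot)$ is directionally differentiable, and Lipschitz uniformly in $s'$. This holds for $t=T$. Put $\theta'=\theta+rv$, $a=\pi^\theta(s)$ and $a'=\pi^{\theta'}(s)$. Then
$$V_t(s;\theta')-V_t(s;\theta)=\big[Q_t(s,a';\theta')-Q_t(s,a;\theta')\big]+\big[Q_t(s,a;\theta')-Q_t(s,a;\theta)\big].$$
Both brackets are $O(|\theta'-\theta|)$ uniformly, the second by Theorem 3.3(1). So $V_t$ is uniformly Lipschitz.

Divide by $r$ and let $r\downarrow0$. By the mean value theorem and continuity of $\nabla_aQ_t$, the first bracket yields the first term of (3.6). In the second bracket the measure $\mathbb P(\cdot\mid s,a)$ is fixed. The difference quotients of $V_{t+1}$ converge boundedly, and hence in $L^2$. Theorem 3.3(2) yields the second term and completes the induction.

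At a regular state, $\varrho_s'(Z_t;Y)=\mathbb E[w_tY]$. Taking indicators for $Y$ exhibits $w_t$ as a Radon–Nikodym derivative between measurable kernels, so it has a jointly measurable version. Each weight has conditional second moment at most $C^2$, so their products are square integrable. Iterating (3.6) shows that the directional derivative is $v^\top$ times the right side of (3.7). A Lipschitz function on $\mathbb R^d$ with a linear directional derivative at a point is differentiable there.

**Part 2.** By the compactness step in Appendix B.2, the set of optimal triples $(\lambda,b,h)$ is compact and depends upper hemicontinuously on the nonzero centered quantile function. Here $h$ ranges over a ball with its weak topology, which is compact and metrizable. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. The corresponding canonical weights are jointly measurable.

Fix any jointly measurable choice of weights. Let $\mathbb E_t$ denote conditioning on $\xi_0,\dots,\xi_{t-1}$, and put $Y_t^\theta=V_t(s_t^\theta;\theta)$. By Theorem 3.3(1) and backward induction, $Y_t^\theta$ is Lipschitz in $\theta$ with the square-integrable constant
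$$A_t=C\big(\mathbb E_t(L_t+A_{t+1})^2\big)^{1/2},\qquad A_{T+1}=0 .$$

Fix a past with $A_t<\infty$, and fix all coordinates of $\theta$ except $\theta_i$. Then $\theta_i\mapsto Z_t=c_t^\theta+Y_{t+1}^\theta$ is a Lipschitz curve in $L^2$. By Fubini's theorem and dominated convergence, its derivative equals the pathwise derivative for almost every $\theta_i$. Theorem 3.3(3) and Fubini's theorem give, for almost every $\theta$ and almost surely,
$$\partial_iY_t^\theta=\mathbb E_t\big[w_t(\partial_ic_t^\theta+\partial_iY_{t+1}^\theta)\big].$$

Multiply by $w_0\cdots w_{t-1}$ and take expectations. All terms are integrable, because $\mathbb E(w_0\cdots w_t)^2\le C^{2(t+1)}$. Summing over $t$ telescopes to the $i$-th coordinate of (3.8). Rademacher's theorem gives differentiability almost everywhere. ∎

### B.4 Proof of Theorem 4.1

**Part 1.** Let $X$ be nonconstant on a finite space whose points have probability at least $p$. We first show that
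$$1+h_\lambda\ge\lambda q.\tag{B.6}$$
Let $\hat\rho$ be the risk measure of the distortion equal to $g(v+)$ on $(0,1)$. Its centered part is $\hat D$. Split a nondecreasing $H\in L^2(0,1)$ into its mean and its centered part. By (B.1), $H=1+h_\lambda$ is then the unique maximizer of
$$\hat\rho(H)-\tfrac12\|H-\lambda q\|^2 .$$
Replacing $H$ by $\max(H,\lambda q)$ does not decrease $\hat\rho$ and does not increase the distance. Uniqueness gives (B.6).

Since $N\ge\kappa>0$, a canonical weight has $\zeta=\bar h_\lambda(X)/b$ with $b=b_\lambda>0$. By (B.6), $\bar h_\lambda(X)\ge\lambda(X-\mu)-1$. Substituting into (3.4),
$$w\ge\frac{b-\lambda}b\big(1+(b-\lambda)(X-\mu)\big).$$
Risk aversion gives $D(q)\ge0$. So (B.3) and $N(\lambda)\le\kappa+\lambda\sigma$ yield $0\le b-\lambda\le\kappa/\sigma$. Cantelli's inequality at the smallest value of $X$ gives
$$X-\mu\ge-\sigma\sqrt{(1-p)/p}\ge-\sigma/\kappa,$$
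where the last step is the condition $p\ge p^*$. Hence $w\ge0$.

Integrating Theorem 3.3(3) along segments shows that $\varrho$ is monotone on this space. By induction, the values $V_t^*$ computed by backward induction are lower bounds for the values of every policy. The greedy policy attains them.

For the actor-critic scheme we follow the usual analysis of approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Write $V^n,Q^n$ for the values of $\pi^n$. We claim that
$$V_t^{n+1}(s)\le\min_aQ_t^n(s,a)+2\eta(T+1-t).$$
The claim at $t+1$ implies $V_{t+1}^{n+1}\le V_{t+1}^n+2\eta(T-t)$, which is trivial for $t=T$. Monotonicity and cash additivity then give $Q_t^{n+1}\le Q_t^n+2\eta(T-t)$. The greedy choice loses at most another $2\eta$, which proves the claim.

Thus $E_t^n=\max_s(V_t^n-V_t^*)$ satisfies $E_t^{n+1}\le E_{t+1}^n+2\eta(T+1-t)$, with $E^n_{T+1}=0$. Iterating $T+1$ times gives the stated bound.

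**Part 2.** We reduce from the NP-complete problem of deciding whether a circuit of NAND gates has an input with output $0$.

*Three fixed expressions.* Say that $x$ *represents* $i\in\{0,1\}$ if $|x-i|\le1/4$. Let $\chi$ be continuous, with $\chi(x)=i$ whenever $x$ represents $i$. By Lemma A.3, there are expressions $f_0,f_1,f_2$ that on $[-1,2]^2$ are within $1/8$ of, respectively,
$$1-\chi(x)\chi(y),\qquad\chi(x),\qquad2\chi(x).$$
Let $B_0\ge1$ bound, on that square, the absolute difference between the two arguments of every $M_r$ occurring in them. These choices depend only on $\kappa$ and $p$. Fix a rational $\delta\in[\epsilon/(2B_0),\epsilon/B_0]$.

*Expressions as parts of an MDP.* Suppose a *reference state* has value $v$, and two states have values $v+\delta x$ and $v+\delta y$ with $(x,y)\in[-1,2]^2$. These three states stand for the expressions $0$, $x$ and $y$. We realize the two operations by new states:

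- Adding a constant $z$ is a deterministic transition with cost $\delta z$.
- Applying $M_r$ is a costless transition to the states of its two arguments, with probabilities $r$ and $1-r$.

Within $f_0,f_1,f_2$, the two successor values differ by at most $\delta B_0\le\epsilon$. By (3.3), the robust risk is then exactly $M_r$ of those values. Since $M_r(v+\delta x,v+\delta y)=v+\delta M_r(x,y)$, the state realizing $f_j$ has value $v+\delta f_j(x,y)$.

*The circuit.* Let the circuit have $n$ inputs and gates in total. Use a terminal state of value $0$ as the reference. For each input, create a state with two actions, which lead to the terminal state at costs $0$ and $\delta$. No other state offers a choice, so a policy is an assignment of the inputs. Realize each gate by a copy of $f_0$. By induction, the output state has value $\delta x$, where $x$ represents the output bit $i$.

*Amplification.* Suppose we have a reference state of value $v$ and a *signal state* of value $v+\delta x$, where $x$ represents $i$. Realize $f_1(x,x)$ and $f_2(x,x)$, and make them the new reference and signal states. The reference value increases by $\delta i$, up to an error of $\delta/8$. The difference $f_2(x,x)-f_1(x,x)$ again represents $i$.

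Perform $n$ such rounds, beginning with the terminal and output states. Let $s_0$ be the last reference state. Then
$$|V_0(s_0;\pi)-n\delta i|\le n\delta/8 .$$
A policy with output $1$ is therefore worse than any policy with output $0$ by at least $3n\delta/4$.

*The horizon.* The transition graph is acyclic and has at most $C_1n$ states, where $C_1=C_1(\kappa,p)$. Discard the states not reachable from $s_0$. Assign distinct consecutive times to the rest in topological order. Insert costless deterministic states so that every transition takes one period. No value changes, and each input is still decided at a single state.

The resulting MDP belongs to $\mathcal M_p$, is built in polynomial time, and has $T+1\le C_1n$. With $c_0=1/(4B_0C_1)$,
$$c_0\,\epsilon\,(T+1)\le n\delta/2<3n\delta/4 .$$
A policy with this accuracy thus yields an input with output $0$ whenever one exists. This proves NP-hardness.

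For the last claim, take the circuit that negates one input, and use $n$ amplification rounds with $n$ arbitrarily large. Backward induction chooses cost $0$ at the input and obtains output $1$. It loses at least $3n\delta/4$.

**Part 3.** By the Cauchy–Schwarz inequality, $\rho\le\varrho\le\rho+\epsilon\|\gamma-1\|$. Let $V^\circ$ denote the non-robust value function. Since $\rho$ is monotone and cash additive, backward induction gives, for every policy,
$$V_t^\circ\le V_t\le V_t^\circ+(T+1-t)\,\epsilon\,\|\gamma-1\|.$$
Apply the upper bound to a non-robust optimal policy and the lower bound to an optimal policy of (P). ∎
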